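\documentclass[a4paper,amsmath,amssymb,aps,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsthm,mathtools,dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\povm}[1]{\boldsymbol{#1}}
\newcommand{\tr}[1]{\operatorname{Tr}\!\left[#1\right]}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PH}{\mathbb{P}_H}

\begin{document}

\title{Sharp bounds on the generic increase of observational entropy\\ for arbitrary states and observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nagasawa, Kato, Wakakuwa and Buscemi showed that a randomly evolved isolated system is unlikely to have low observational entropy, provided that the observation is coarse enough. Here we give matching upper and lower bounds on this probability for Haar-random evolution, in any finite dimension $d$, for any fixed initial state and any measurement with finitely many outcomes. The probability is the $d$-th power of a variational quantity, up to a shift of the entropy threshold by at most seven nats. It follows that, for fixed $0<\delta<1$, the worst-case probability of an entropy at most $(1-\delta)\log d$ is $(1-\delta+o(1))^d$. The variational problem is solved, to a similar accuracy, for pure states with any measurement and for any state with a projective measurement of equal ranks. The proof applies the Blaschke--Santal\'o inequality to the columns of a random unitary, one at a time. We also find the necessary and sufficient condition for the entropy to approach its maximum with vanishing additive error under Haar-random evolution, and a tail bound for approximate 2-designs that needs no coarseness.
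\end{abstract}

\maketitle

\section{Introduction}

The quantum H-theorem of von Neumann~\cite{vN,GLMTZ} explains how an entropy can grow under unitary dynamics. The entropy in question belongs to an observer who can only tell which of certain ``phase cells'' the system occupies, and the theorem assumes that these cells are very large. The extension of this quantity to general measurements is now called \textit{observational entropy}~\cite{SDA,SW,BSS}.

Nagasawa, Kato, Wakakuwa and Buscemi~\cite{NKWB} proved a counterpart of the H-theorem for it. Let a state $\rho$ in dimension $d$ evolve by a Haar-random unitary $U$, and let it be observed with a POVM $\povm{P}=\{P_x\}$. Their main theorem states that
\begin{align}\label{eq:old}
\PH\{S_{\povm P}(U\rho U^\dag)\le(1-\delta)\log d\}\le\frac4\kappa\,e^{-C\delta\kappa^2d\log d},
\end{align}
where $\kappa=\min_x\tr{P_x}/d$ and $C=1/(18\pi^3)$. The bound is informative only when every cell has volume at least of order $\sqrt d$, and one small cell is enough to make it void. Their bound for approximate 2-designs asks for volumes of about $d^{2/3}$.

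Other known results suggest that much more is true. The \textit{mean} entropy is within a constant of $\log d$ even for rank-one measurements, by the calculation of Jozsa, Robb and Wootters~\cite{JRW}. For a pure state measured in a basis, L\'evy's lemma gives an exponent of order $\delta^2d$~\cite{HLW,SZP}. Exact exponents were obtained by Wakakuwa~\cite{Wak} for the reduction of a random pure state to a subsystem of fixed dimension. That work, which is the closest to ours in aim, also treats large deviations of the coherence of a random pure state, and asks for bounds that hold in finite dimension and are asymptotically tight. More recent papers concern different questions: time averages under a given Hamiltonian~\cite{Meier,Schindler}, and the typical minimum of the sum of entropies in several random bases~\cite{ABBG}.

In this paper we determine the left-hand side of~\eqref{eq:old} for every state and every finite POVM, up to a shift of the entropy threshold by an absolute constant. Since the threshold lies $\delta\log d$ below the maximum, this changes $\delta$ by only $O(1/\log d)$. In particular, for $0<\delta<1$,
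\begin{align}\label{eq:headline}
&\PH\{S_{\povm P}(U\rho U^\dag)\le(1-\delta)\log d\}\nonumber\\
&\qquad\qquad\le\Big(1-\delta+\frac7{\log d}\Big)^{d/\|\rho\|_\infty},
\end{align}
with no condition on the cells, and $1-\delta$ cannot be replaced by a smaller number.

The answer is a product with one factor for each eigenvector of $\rho$. A similar structure is known for spherical integrals of small rank~\cite{GH,HK}, which describe the large deviations of a single \textit{linear} function of $U\rho U^\dag$. Here the function is nonlinear, and both the rank and the number of outcomes are arbitrary. We handle it with the Blaschke--Santal\'o inequality. The reading of that inequality as a transport inequality on the sphere with logarithmic cost is known~\cite{FGSZ,KLR}, and so is the method of iterating such inequalities over coordinates~\cite{Maurey,Talagrand}. We combine these ideas into a coupling on the unitary group, and show that it loses only a bounded amount of entropy.

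Section~\ref{sec:background} fixes the notation. Section~\ref{sec:main} states the main theorem and evaluates it in two families of cases. Section~\ref{sec:fine} treats entropies very close to the maximum, and then approximate 2-designs. The proofs are in the appendices.

\section{Background}\label{sec:background}

The Hilbert space has finite dimension $d\ge2$, and $u=\id/d$. Logarithms are natural, $t_+=\max\{t,0\}$, and $\log_+t=(\log t)_+$. Schatten norms are written $\|\cdot\|_p$. The initial state is
\[
\rho=\sum_{i=1}^d\lambda_i|i\rangle\langle i|,\qquad\lambda_1\ge\dots\ge\lambda_d\ge0 .
\]
An observation is a POVM $\povm P=\{P_x\}$ with $N<\infty$ outcomes and volumes $V_x=\tr{P_x}>0$. We put $q_x=V_x/d$, $\kappa=\min_xq_x$ and $p_x(\sigma)=\tr{P_x\sigma}$. Both $\rho$ and $\povm P$ are fixed before the evolution is drawn.

\subsection{The entropy deficit}

The observational entropy (OE) of a state $\sigma$ is $S_{\povm P}(\sigma)=-\sum_xp_x(\sigma)\log(p_x(\sigma)/V_x)$. We work with its distance from the maximum, the \textit{deficit}
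\[
\Delta(\sigma)=\log d-S_{\povm P}(\sigma)=\sum_xp_x(\sigma)\log\frac{p_x(\sigma)}{q_x}.
\]
It is convex, nonnegative, and zero at $u$. As $p_x/q_x\le\min\{d,1/\kappa\}$, its largest value satisfies
\[
\Delta_*=\max_\sigma\Delta(\sigma)\le\log\min\{d,1/\kappa\}.
\]
For a projection-valued measure (PVM), $\Delta_*=\log(1/\kappa)$. Inside probabilities and expectations, $\Delta$ alone stands for $\Delta(U\rho U^\dag)$. The event in~\eqref{eq:old} is thus $\{\Delta\ge\delta\log d\}$.

By Jensen's inequality,
\begin{align}\label{eq:Z}
\Delta(\sigma)\le\log Z(\sigma),\qquad Z(\sigma)=\sum_x\frac{p_x(\sigma)^2}{q_x}.
\end{align}
For Haar-distributed $U$, the variable $p_x(U\rho U^\dag)$ has mean $q_x$, and the standard second-moment formula gives
\begin{align}\label{eq:var}
\operatorname{Var}p_x=\frac{(\tr{\rho^2}-1/d)(\tr{P_x^2}-V_x^2/d)}{d^2-1}.
\end{align}
Hence $\E_HZ(U\rho U^\dag)=1+\chi$, where
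\begin{align}\label{eq:chi}
\chi=\frac{d\tr{\rho^2}-1}{d^2-1}\Big(\sum_x\frac{\tr{P_x^2}}{V_x}-1\Big).
\end{align}
Since $\tr{P_x^2}\le\min\{V_x,V_x^2\}$, we always have
\begin{align}\label{eq:chibound}
\chi\le\tr{\rho^2}\,\frac{\min\{N,d\}-1}{d+1}<1 .
\end{align}

\section{Observational entropy increase for arbitrary observations}\label{sec:main}

Consider an evolution that fails to scramble the state completely: it spreads out a fraction $b_i$ of the $i$-th eigenvector of $\rho$, and steers the rest in a direction that the observer can recognize. We model the outcome by a rotation of the state
\[
\rho_b=\sum_i\lambda_i\big[(1-b_i)|i\rangle\langle i|+b_i\,u\big],\qquad b\in[0,1]^d .
\]

\begin{definition}[Scrambling profile]
For $s\in\mathbb R$, let
\[
G(s)=\max\Big\{\prod_ib_i\;:\;\Delta(W\rho_bW^\dag)\ge s\Big\},
\]
where the maximum is over $b\in[0,1]^d$ and unitaries $W$. If no pair $(b,W)$ is admissible, $G(s)=0$.
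\end{definition}

The maximum is attained by compactness. It depends only on $\povm P$ and on the spectrum of $\rho$. Our main result, proved in Appendix~\ref{app:main}, is that this one mechanism accounts for the whole lower tail of the OE.

\begin{theorem}[Haar-random case]\label{th:main}
For every dimension $d$, state $\rho$, finite POVM $\povm P$, and $s\in\mathbb R$,
\begin{align}\label{eq:main}
G(s+2)^d\le\PH\{\Delta(U\rho U^\dag)\ge s\}\le G(s-7)^d .
\end{align}
\end{theorem}

There are no prefactors, and the shifts do not depend on any parameter. We have not optimized them, but the shift in the upper bound cannot be removed (Remark~\ref{rem:shift}). For pure states, the theorem shows that the observation enters only through the number $\Delta_*$.

\begin{corollary}[Arbitrary POVMs]\label{cor:pure}
Suppose that $\Delta_*>0$ and $s\ge0$. For every state $\rho$,
\begin{align}\label{eq:pureup}
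\PH\{\Delta\ge s\}\le\Big(1-\frac{s-7}{\Delta_*}\Big)_+^{d/\lambda_1}.
\end{align}
If $\rho$ is pure, then also
\begin{align}\label{eq:purelow}
\PH\{\Delta\ge s\}\ge\Big(1-\frac{s+1}{\Delta_*}\Big)_+^{d}.
\end{align}
\end{corollary}

Equation~\eqref{eq:headline} follows from $\Delta_*\le\log d$. For mixed states the whole spectrum matters. When the cells are orthogonal and of equal size, it enters through a water-filling formula.

\begin{corollary}[Equal cells]\label{cor:cells}
Let $\povm P$ be a PVM whose elements all have rank $V$, and let $\rho$ be any state. Cut $\lambda_1,\dots,\lambda_d$ into consecutive blocks of length $V$, let $\bar\lambda_i$ be the mean of the block containing the index $i$, and put $w_i=\lambda_i\log_+(d\bar\lambda_i)$. For $0<s<\sum_iw_i$, define
\[
F(s)=\prod_{i:\,w_i>\theta}\frac\theta{w_i},\quad\text{where}\quad\sum_i(w_i-\theta)_+=s .
\]
Set $F(s)=1$ for $s\le0$, and $F(s)=0$ for all remaining $s$. Then, for all $s\in\mathbb R$,
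\[
F(s+1)^d\le\PH\{\Delta\ge s\}\le F(s-8)^d .
\]
\end{corollary}

For instance, let $\rho$ be uniform on a subspace of dimension $r$, where $r,V<d$ and one of $r,V$ divides the other. Then, for $s\ge0$,
\begin{align}\label{eq:flat}
F(s)=\Big(1-\frac{s}{\log(d/\max\{r,V\})}\Big)_+^{r}.
\end{align}

\subsection{The limit of large dimension}

Take pure initial states and any sequence of POVMs with $\Delta_*\to\infty$. Corollary~\ref{cor:pure} gives the universal law
\begin{align}\label{eq:limit}
\lim_{d\to\infty}\PH\{\Delta\ge\alpha\Delta_*\}^{1/d}=1-\alpha,\qquad0<\alpha<1 .
\end{align}
A basis measurement has $\Delta_*=\log d$. Together with~\eqref{eq:headline}, this shows that for $0<\delta<1$
\[
\lim_{d\to\infty}\ \sup_{\rho,\povm P}\ \PH\{\Delta\ge\delta\log d\}^{1/d}=1-\delta .
\]

For a comparison with~\eqref{eq:old}, consider pure states and PVMs with $\kappa=d^{-\beta}$, where $0<\delta<\beta\le1$. (For $\beta<\delta$ the event is empty.) The exponent in~\eqref{eq:old} is $C\delta d^{1-2\beta}\log d$, and the bound is void for $\beta\ge1/2$. By~\eqref{eq:limit}, the true exponent is
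\[
(1+o(1))\,d\log\frac{\beta}{\beta-\delta}
\]
over the whole range of $\beta$.

\section{Observational entropy close to the maximum}\label{sec:fine}

Theorem~\ref{th:main} gives no upper bound for deficits below seven nats. On that scale the resolution of the observer does matter, and the relevant parameter is the number $\chi$ of Eq.~\eqref{eq:chi}. The next theorem is proved in Appendix~\ref{app:fine} by standard methods of concentration of measure, applied to $\sqrt\Delta$.

\begin{theorem}[Small deficits]\label{th:fine}
For every state $\rho$ and finite POVM $\povm P$,
\begin{align}\label{eq:mean}
\chi/45\le\E_H\Delta\le\log(1+\chi).
\end{align}
Moreover, with $\ell=\log\min\{d\lambda_1,1/\kappa\}$, for all $s\ge\chi$
\begin{align}\label{eq:fine}
\PH\{\Delta\ge s\}\le\exp\Big(-\frac{d\,(\sqrt s-\sqrt\chi)^2}{2\lambda_1(2+\ell)}\Big).
\end{align}
\end{theorem}

Since $\E_He^\Delta\le2$, the deficits are uniformly integrable. So, along any sequence of states and POVMs, \textit{the deficit tends to zero in probability if and only if $\chi\to0$}. This is the exact replacement for the asymptotic coarseness of Ref.~\cite{NKWB}. It holds if $N=o(d)$, and hence whenever the smallest volume diverges, however slowly. It also holds for all POVMs if $\tr{\rho^2}\to0$.

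The bound~\eqref{eq:fine} improves on~\eqref{eq:old} whenever the latter is smaller than one. Indeed, $s=\delta\log d$ then satisfies $C\kappa^2ds>1$. Since $\chi\le N/d\le1/(\kappa d)$, this gives $s>500\chi$. Using $2+\ell\le2/\kappa$, the exponent in~\eqref{eq:fine} is at least $\kappa ds/5$, which exceeds $100\,C\kappa^2ds$. Ref.~\cite{NKWB} works out the example of 128 qubits, $\kappa=2^{-38}$ and a deficit of four bits, and obtains $2^{40}\exp(-2^{44})$. Equation~\eqref{eq:fine} gives $\exp(-2^{123})$.

\subsection{Evolutions drawn from 2-designs}

Designs model random evolutions that can be implemented efficiently. As in Refs.~\cite{NKWB,Brandao}, an ensemble $\mathcal E$ is an $\varepsilon$-approximate 2-design if the channel $X\mapsto\E_{\mathcal E}[U^{\otimes2}XU^{\dag\otimes2}]$ is within $2\varepsilon/d^4$ of its Haar counterpart in diamond norm. Here the usual collision-entropy argument (see, e.g., Ref.~\cite{Low}) is already enough to remove the coarseness assumption.

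\begin{theorem}[Approximate 2-design case]\label{th:design}
For every $\varepsilon$-approximate 2-design $\mathcal E$, state $\rho$, finite POVM $\povm P$, and $s>0$,
\begin{align}\label{eq:design}
\mathbb P_{\mathcal E}\{\Delta\ge s\}\le\frac{\chi+2\varepsilon d^{-3}}{e^s-1}.
\end{align}
If $d=2^n$ and $s=k\log2$ with integers $1\le k\le n$, equality holds with $\varepsilon=0$ for some exact 2-design, pure state, and PVM with $2^k$ equal cells.
\end{theorem}

For fixed $\varepsilon,\delta$ and $s=\delta\log d$, the right-hand side is $O(d^{-\delta})$ uniformly over all POVMs. It is smaller than the bound $4(1+\varepsilon)/(\kappa^3ds)$ of Ref.~\cite{NKWB} by a factor of at least $4/\kappa^2$. In the example above, with $\varepsilon<1$, it gives $2^{-93}$ in place of $2^{-11}$.

\section{Conclusions}

Under Haar-random evolution, the distribution of the OE is described by the scrambling profile $G$ to within a bounded number of nats, for every fixed state and finite POVM. No coarseness is needed for the OE to come within a constant of its maximum. Whether that last constant disappears is decided by $\chi$.

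Two questions remain. For deficits of order one or less, we have an upper bound on the tail but not its exact exponent. It would also be interesting to know whether a two-sided law like~\eqref{eq:limit} describes the fraction of time that a fixed chaotic Hamiltonian system spends at low entropy.

\clearpage
\onecolumngrid
\appendix

\section{The lower tail of observational entropy (Proof of Theorem~\ref{th:main})}\label{app:main}

We first replace the deficit by linear functions of the state. The lower bound then comes from an explicit event. For the upper bound, we construct an element of the event $\{\Delta\ge s\}$ that has a large overlap with a Haar-random unitary, and extract an admissible vector $b$ from the singular values of the overlaps.

We use three facts of matrix analysis~\cite{Bhatia}. The first is Cauchy's interlacing theorem. The second is the trace inequality $\tr{AB}\le\sum_i\lambda_i^\downarrow(A)\lambda_i^\downarrow(B)$ for Hermitian $A,B$. The third is Mirsky's inequality $\sum_i|s_i(A)-s_i(B)|\le\|A-B\|_1$, for singular values listed in the same order.

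\subsection{From entropy to linear functions}

For a state $\tau$, define
\[
H_\tau=\sum_xf_xP_x\ge0,\qquad f_x=\log_+\frac{p_x(\tau)}{q_x}.
\]
Its eigenvalues are always denoted by $h_1\ge\dots\ge h_d\ge0$.

\begin{lemma}\label{lem:linear}
For all states $\tau,\sigma$ and integers $m\ge1$,
\begin{align}
&\Delta(\tau)\le\tr{H_\tau\tau},\qquad\tr{H_\tau\sigma}\le\Delta(\sigma)+\log2,\label{eq:lin}\\
&\tr{H_\tau^m}\le(m/e)^m\,d,\qquad\tr{H_\tau^2\sigma}\le(4/e)^2\sqrt{Z(\sigma)}.\label{eq:mom}
\end{align}
\end{lemma}

\begin{proof}
The first inequality is $\log\le\log_+$. The Gibbs variational inequality gives $\sum_xp_x(\sigma)f_x\le\Delta(\sigma)+\log\sum_xq_xe^{f_x}$, and $\sum_xq_xe^{f_x}=\sum_x\max\{p_x(\tau),q_x\}\le2$. This proves~\eqref{eq:lin}.

Since $t^m\le(m/e)^me^t$ for $t\ge0$,
\[
\sum_xq_xf_x^m\le(m/e)^m\sum_{x:f_x>0}p_x(\tau)\le(m/e)^m .
\]
For a unit eigenvector $\psi$ of $H_\tau$ with eigenvalue $h$, Jensen's inequality gives $h^m\le\sum_xf_x^m\langle\psi|P_x|\psi\rangle$. Summing over an eigenbasis yields $\tr{H_\tau^m}\le d\sum_xq_xf_x^m$. Finally,
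\begin{align}\label{eq:kadison}
\sum_xf_x^2P_x-H_\tau^2=\sum_x(f_x\id-H_\tau)P_x(f_x\id-H_\tau)\ge0 .
\end{align}
By the Cauchy--Schwarz inequality, $\tr{H_\tau^2\sigma}\le\sum_xp_x(\sigma)f_x^2\le Z(\sigma)^{1/2}(\sum_xq_xf_x^4)^{1/2}$.
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lem:lower}
For every state $\tau$ and every $a\in[0,1]^d$,
\[
\PH\Big\{\Delta\ge\sum_ia_i\lambda_ih_i-\log2\Big\}\ge\prod_i(1-a_i)^d .
\]
\end{lemma}

\begin{proof}
Let $\phi_1,\dots,\phi_d$ be the columns of $U$. Let $\Gamma_i$ project onto the span of the first $i$ eigenvectors of $H_\tau$, so that $H_\tau\ge h_i\Gamma_i$. Condition on $\phi_1,\dots,\phi_{i-1}$. The range of $\Gamma_i$ contains a unit vector $\psi$ orthogonal to these vectors, and $\phi_i$ is uniform on the unit sphere of their orthogonal complement. Hence $|\langle\psi|\phi_i\rangle|^2\ge a_i$ has conditional probability $(1-a_i)^{d-i}\ge(1-a_i)^d$, with the convention $0^0=1$. This event implies $\langle\phi_i|H_\tau|\phi_i\rangle\ge a_ih_i$. So $\tr{H_\tau U\rho U^\dag}\ge\sum_ia_i\lambda_ih_i$ with probability at least $\prod_i(1-a_i)^d$, and~\eqref{eq:lin} completes the proof.
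\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Let $\tau=W\rho_bW^\dag$, and let $a$ be the decreasing rearrangement of $(1-b_i)_i$. By the trace inequality and the rearrangement inequality for three nonnegative sequences, the part $\sum_i\lambda_i(1-b_i)W|i\rangle\langle i|W^\dag$ of $\tau$ contributes at most $\sum_ia_i\lambda_ih_i$ to $\tr{H_\tau\tau}$. The remaining part contributes at most $\tr{H_\tau u}\le1/e$. Thus, for every pair $(b,W)$,
\begin{align}\label{eq:sorted}
\Delta(W\rho_bW^\dag)\le\sum_ia_i\lambda_ih_i+\frac1e,\qquad\prod_i(1-a_i)=\prod_ib_i .
\end{align}
If $G(s+2)>0$, take a pair that attains it. As $1/e+\log2<2$, Lemma~\ref{lem:lower} gives $\PH\{\Delta\ge s\}\ge G(s+2)^d$.
\end{proof}

\subsection{A coupling on the unitary group}

The Blaschke--Santal\'o inequality~\cite{Schneider} states that $|K|\,|K^\circ|\le|B|^2$. Here $K$ is an origin-symmetric convex body in a Euclidean space, $K^\circ$ is its polar, $B$ is the unit ball, and $|\cdot|$ denotes volume. We need the following form of it.

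\begin{lemma}\label{lem:santalo}
Let $g\ge0$ be an upper semicontinuous function on the unit sphere of $\mathbb C^n$, with uniform average $\E g>0$. For a unit vector $\eta$, put $g^*(\eta)=\max_{\|z\|=1}g(z)\,|\langle z|\eta\rangle|^{2n}$. Then $g^*>0$ everywhere, and
\[
\E\,\frac1{g^*}\le\frac1{\E g}.
\]
\end{lemma}

\begin{proof}
Let $K\subset\mathbb C^n=\mathbb R^{2n}$ be the closed convex hull of the points $\alpha z$ with $\|z\|=1$, $\alpha\in\mathbb C$ and $|\alpha|\le g(z)^{1/2n}$. It is bounded and symmetric, and polar coordinates give $|K|\ge|B|\,\E g>0$. Its support function on the sphere is $(g^*)^{1/2n}$, which is therefore positive. The radial function of $K^\circ$ is the reciprocal of this support function, so $|K^\circ|=|B|\,\E[1/g^*]$. The claim follows from $|K|\,|K^\circ|\le|B|^2$.
\end{proof}

\begin{lemma}\label{lem:coupling}
Let $\Omega$ be a closed set of $d\times d$ unitaries with Haar measure $\mu>0$. There are random matrices $U,Y,T$ on one probability space such that $U\in\Omega$ always, $Y$ is a Haar-distributed unitary, $T$ is lower triangular with $0<|T_{ii}|\le1$, and
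\begin{align}\label{eq:coupling}
\E\,|\det T|^{-2d}\le\frac1\mu,\qquad\E\,\big\|(U^\dag Y-T)|i\rangle\big\|^2\le\frac{8(i-1)}d\quad(1\le i\le d).
\end{align}
\end{lemma}

\begin{proof}
For orthonormal vectors $z_1,\dots,z_i$, let $\mu_i(z_1,\dots,z_i)$ be the probability that their uniformly random completion to a unitary lies in $\Omega$. Then $\mu_0=\mu$, $\mu_d$ is the indicator of $\Omega$, and $\mu_{i-1}$ is the average of $\mu_i$ over $z_i$. Since $\Omega$ is closed, the reverse Fatou lemma shows that each $\mu_i$ is upper semicontinuous.

Draw a Haar unitary $Y$ with columns $y_1,\dots,y_d$. We construct the columns $\phi_i$ of $U$ in order. Suppose that $\phi_1,\dots,\phi_{i-1}$ have been chosen as functions of $y_1,\dots,y_{i-1}$, with $\mu_{i-1}(\phi_1,\dots,\phi_{i-1})>0$. Write $\E_{i-1}$ for the expectation conditional on $y_1,\dots,y_{i-1}$, and put
\[
n_i=d-i+1,\qquad\xi_i=\frac{i-1}d,\qquad\mathcal A=\{y_1,\dots,y_{i-1}\}^\perp,\qquad\mathcal B=\{\phi_1,\dots,\phi_{i-1}\}^\perp .
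\]
Both subspaces have dimension $n_i$, and $\dim(\mathcal A\cap\mathcal B)\ge n_i-(i-1)$. So at most $\min\{i-1,n_i\}$ of their principal angles $\vartheta_j\in[0,\pi/2]$ are nonzero. Let $O:\mathcal A\to\mathcal B$ be an isometry that matches their principal vectors, and set $\eta_i=Oy_i$. Conditionally, $y_i$ is uniform on the sphere of $\mathcal A$. Hence $\eta_i$ is uniform on the sphere of $\mathcal B$, and
\begin{align}\label{eq:angles}
\E_{i-1}\|\eta_i-y_i\|^2=\frac1{n_i}\sum_j(2-2\cos\vartheta_j)\le2\min\Big\{\frac{\xi_i}{1-\xi_i},1\Big\}.
\end{align}
Choose $\phi_i$ to maximize $\mu_i(\phi_1,\dots,\phi_{i-1},z)\,|\langle z|\eta_i\rangle|^{2n_i}$ over unit vectors $z\in\mathcal B$, and put $c_i=|\langle\phi_i|\eta_i\rangle|$. Both choices can be made measurably: $O$ minimizes the Hilbert--Schmidt distance to the inclusion of $\mathcal A$, and maximizers of upper semicontinuous functions over compact sets admit Borel selections~\cite{BS}.

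By Lemma~\ref{lem:santalo}, $c_i>0$, $\mu_i(\phi_1,\dots,\phi_i)>0$, and
\[
\E_{i-1}\,\frac{c_i^{-2n_i}}{\mu_i(\phi_1,\dots,\phi_i)}\le\frac1{\mu_{i-1}(\phi_1,\dots,\phi_{i-1})}.
\]
At the last step $\mu_d>0$, that is, $\mu_d=1$ and $U\in\Omega$. Iterating the conditional expectations gives $\E\prod_ic_i^{-2n_i}\le1/\mu$.

Define $T_{ji}=\langle\phi_j|\eta_i\rangle$ for $j\ne i$, and $T_{ii}=c_i^{-\xi_i}\langle\phi_i|\eta_i\rangle$. Since $\eta_i\perp\phi_j$ for $j<i$, the matrix $T$ is lower triangular. Also $|T_{ii}|=c_i^{n_i/d}\in(0,1]$, which proves the first inequality in~\eqref{eq:coupling}.

The $i$-th column of $T$ differs from $U^\dag\eta_i$ in one entry, by $c_i^{1-\xi_i}-c_i$ in modulus. This is at most $\xi_i$, because $c^{1-\xi}\le(1-\xi)c+\xi$. With~\eqref{eq:angles}, we obtain
\[
\Big(\E\big\|(U^\dag Y-T)|i\rangle\big\|^2\Big)^{1/2}\le\sqrt{2\min\Big\{\frac{\xi_i}{1-\xi_i},1\Big\}}+\xi_i\le\sqrt{8\xi_i}.
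\]
To check the last step, note that for $\xi_i\le1/2$ the middle expression is at most $(2+2^{-1/2})\sqrt{\xi_i}$. On $[1/2,1]$, the inequality $\sqrt2+\xi\le\sqrt{8\xi}$ holds at both endpoints, and hence throughout by concavity.
\end{proof}

\subsection{The upper bound}

A mixed state is a positive combination of nested projections of all ranks $k$. The next lemma produces one vector $b$ that serves for all ranks at once. For the matrices $M$ and $T$, the subscript $k$ denotes the upper left $k\times k$ block.

\begin{lemma}\label{lem:stop}
Let $M$ be unitary, let $T$ be lower triangular with $0<|T_{ii}|\le1$, and let $R\ge0$. Put $X=(-\log|\det T|^2-R)_+$, and let $m_{k,1}\le\dots\le m_{k,k}$ be the singular values of $M_k$. There is $b\in(0,1]^d$ with $\prod_ib_i\ge e^{-R}$ such that, for every $k$,
\[
\sum_{i\le k}(b_i-m_{k,i}^2)_+\le X+2\|M_k-T_k\|_1 .
\]
\end{lemma}

\begin{proof}
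Let $t_{k,1}\le\dots\le t_{k,k}$ be the singular values of $T_k$. They are positive. Define $\beta^{(k)}\in(0,1]^d$ by $\beta^{(k)}_i=\min\{t_{k,i},1\}^2$ for $i\le k$, and $\beta_i^{(k)}=1$ for $i>k$. Because $T$ is lower triangular, $T_kT_k^\dag$ is a principal submatrix of $T_{k+1}T_{k+1}^\dag$. Interlacing gives $t_{k+1,i}\le t_{k,i}$, so that coordinatewise
\[
(1,\dots,1)=\beta^{(0)}\ge\beta^{(1)}\ge\dots\ge\beta^{(d)} .
\]
Follow the polygonal path through these points. Let $b$ be the first point at which the product of the coordinates equals $e^{-R}$. If there is none, let $b=\beta^{(d)}$. In both cases $\prod_ib_i\ge e^{-R}$.

Fix $k$, and drop it from $\beta^{(k)}$, $t_{k,i}$ and $m_{k,i}$. We claim that
\begin{align}\label{eq:stop}
\sum_{i\le k}(b_i-\beta_i)_+\le X+2\sum_{i\le k}(t_i-1)_+ .
\end{align}
This is clear if $b\le\beta$. Otherwise the path was stopped before it reached $\beta$, so $\beta_i\le b_i\le1$ for all $i$ and $\prod_ib_i=e^{-R}$. Then
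\[
\sum_i(b_i-\beta_i)\le\sum_i\log\frac{b_i}{\beta_i}=-R-\log|\det T_k|^2+2\sum_{i\le k}\log_+t_i .
\]
Now~\eqref{eq:stop} follows from $|\det T_k|\ge|\det T|$ and $\log_+t\le(t-1)_+$.

Since $m_i\le1$, we also have
\[
(\beta_i-m_i^2)_+\le2(\min\{t_i,1\}-m_i)_+,\qquad(t_i-1)_++(\min\{t_i,1\}-m_i)_+=(t_i-m_i)_+ .
\]
Adding to~\eqref{eq:stop} gives $\sum_{i\le k}(b_i-m_i^2)_+\le X+2\sum_{i\le k}(t_i-m_i)_+$. Mirsky's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
The set $\Omega=\{U:\Delta(U\rho U^\dag)\ge s\}$ is closed. We may assume that its Haar measure is positive, and write it as $e^{-dR}$. Put
\[
\Phi=\max\Big\{\Delta(W\rho_bW^\dag)\;:\;W\text{ unitary},\ b\in[0,1]^d,\ \prod_ib_i\ge e^{-R}\Big\}.
\]
It suffices to show that $s\le\Phi+7$, since this gives $G(s-7)\ge e^{-R}$.

Take $U,Y,T$ from Lemma~\ref{lem:coupling}. For each realization, put $M=U^\dag Y$ and $H=H_{U\rho U^\dag}$, and take $b$ and $X$ from Lemma~\ref{lem:stop}. Let $\Pi_k$ and $Q_k$ project onto the spans of the first $k$ columns of $U$ and of $Y$, respectively. With $\omega_k=\lambda_k-\lambda_{k+1}\ge0$ and $\lambda_{d+1}=0$, we have $U\rho U^\dag=\sum_k\omega_k\Pi_k$ and $\sum_kk\omega_k=1$. Since $U\in\Omega$, Eq.~\eqref{eq:lin} gives
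\begin{align}\label{eq:start}
s\le\sum_k\omega_k\tr{H\Pi_k}.
\end{align}

Write $Q_k^\perp=\id-Q_k$. Because $H\ge0$, we have $H\le Q_k^\perp HQ_k^\perp+Q_kH+HQ_k$. By the Cauchy--Schwarz inequality and~\eqref{eq:mom},
\begin{align}
\tr{H\Pi_k}&\le\tr{HQ_k^\perp\Pi_kQ_k^\perp}+2\sqrt{k\tr{H^2Q_k}}\nonumber\\
&\le\tr{HQ_k^\perp\Pi_kQ_k^\perp}+\frac8e\,k\,Z(Q_k/k)^{1/4}.\label{eq:split}
\end{align}
The nonzero eigenvalues of $Q_k^\perp\Pi_kQ_k^\perp$ are those of $\Pi_kQ_k^\perp\Pi_k$. In the basis of the first $k$ columns of $U$, the latter operator is $\id-M_kM_k^\dag$, whose eigenvalues in decreasing order are $1-m_{k,i}^2$. Put $\epsilon_i=(b_i-m_{k,i}^2)_+\in[0,1]$ and $D_k=X+2\|M_k-T_k\|_1$. The trace inequality, H\"older's inequality, Eq.~\eqref{eq:mom} and Lemma~\ref{lem:stop} give
\begin{align}
\tr{HQ_k^\perp\Pi_kQ_k^\perp}&\le\sum_{i\le k}h_i(1-b_i)+\big(\tr{H^3}\big)^{1/3}\Big(\sum_{i\le k}\epsilon_i^{3/2}\Big)^{2/3}\nonumber\\
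&\le\sum_{i\le k}h_i(1-b_i)+\frac3e\,d^{1/3}D_k^{2/3}.\label{eq:holder}
\end{align}
Let $W$ send each $|i\rangle$ to the $i$-th eigenvector of $H$. By~\eqref{eq:lin},
\[
\sum_k\omega_k\sum_{i\le k}h_i(1-b_i)=\sum_i\lambda_i(1-b_i)h_i\le\tr{HW\rho_bW^\dag}\le\Phi+\log2 .
\]
Combining this with~\eqref{eq:start}--\eqref{eq:holder}, we find that in every realization
\begin{align}\label{eq:pointwise}
s\le\Phi+\log2+\sum_k\omega_k\Big[\frac8e\,k\,Z(Q_k/k)^{1/4}+\frac3e\,d^{1/3}D_k^{2/3}\Big].
\end{align}
The quantities $H$, $b$ and $W$ no longer appear, and we now take expectations.

As $Y$ is Haar distributed, $\E Z(Q_k/k)\le2$ by~\eqref{eq:chibound}. Next, $t_+\le e^{dt}/d$ for all real $t$, so~\eqref{eq:coupling} gives $\E X\le d^{-1}e^{-dR}\,\E|\det T|^{-2d}\le1/d$. It also gives $\E\|M_k-T_k\|_2^2\le4k(k-1)/d$. Using $\|\cdot\|_1\le\sqrt k\,\|\cdot\|_2$ on $k\times k$ matrices,
\[
\E D_k\le\frac1d+4k\sqrt{\frac{k-1}d}\le\frac{4k^{3/2}}{\sqrt d},
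\]
where the last step uses $4k(\sqrt k-\sqrt{k-1})\ge2$. By Jensen's inequality and $\sum_kk\omega_k=1$, Eq.~\eqref{eq:pointwise} yields
\[
s\le\Phi+\log2+\frac8e\,2^{1/4}+\frac3e\,4^{2/3}<\Phi+6.98 .\qedhere
\]
\end{proof}

\subsection{Evaluating the profile (Proofs of Corollaries~\ref{cor:pure} and~\ref{cor:cells})}

\begin{proof}[Proof of Corollary~\ref{cor:pure}]
Convexity and $\Delta(u)=0$ give $\Delta(W\rho_bW^\dag)\le\Delta_*(1-\sum_i\lambda_ib_i)$. By the weighted inequality of arithmetic and geometric means, $\sum_i\lambda_ib_i\ge\prod_ib_i^{\lambda_i}\ge(\prod_ib_i)^{\lambda_1}$. Hence, for all real $t$,
\begin{align}\label{eq:Gbound}
G(t)\le(1-t/\Delta_*)_+^{1/\lambda_1},
\end{align}
and~\eqref{eq:pureup} follows from Theorem~\ref{th:main}. For~\eqref{eq:purelow}, we may assume that $s+1<\Delta_*$. Choose $\tau$ with $\Delta(\tau)=\Delta_*$, so that $h_1\ge\Delta_*$ by~\eqref{eq:lin}. Apply Lemma~\ref{lem:lower} with $a_1=(s+1)/\Delta_*$ and all other $a_i=0$.
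\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cells}]
We first observe that
\begin{align}\label{eq:F}
F(s)=\max\Big\{\prod_i(1-a_i)\;:\;a\in[0,1]^d,\ \sum_ia_iw_i\ge s\Big\},
\end{align}
where an empty maximum is zero. Only the range $0<s<\sum_iw_i$ needs an argument. There, the function $\sum_i[\log(1-a_i)+a_iw_i/\theta]$ is maximized by taking $a_i=1-\theta/w_i$ if $w_i>\theta$, and $a_i=0$ otherwise. This choice satisfies $\sum_ia_iw_i=s$, so it solves~\eqref{eq:F}.

Put $g_i=\log_+(d\bar\lambda_i)$. Assign one block to each cell, and let $\tau$ be the state that acts on each cell as multiplication by the corresponding block mean. Then $H_\tau$ has eigenvalues $g_i$, and Lemma~\ref{lem:lower} gives the lower bound.

For an arbitrary state $\tau$, the eigenvalues $h_i$ are constant on blocks and satisfy $\sum_{i:h_i>0}e^{h_i}\le d$. Since $t_+\le e^{t-1}$ and $\bar\lambda_ie^{-g_i}\le1/d$,
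\[
\sum_i\lambda_i(h_i-g_i)_+=\sum_i\bar\lambda_i(h_i-g_i)_+\le\sum_{i:h_i>0}\bar\lambda_ie^{h_i-g_i-1}\le\frac1e .
\]
So~\eqref{eq:sorted} gives $\Delta(W\rho_bW^\dag)\le\sum_ia_iw_i+2/e$. Therefore $G(s-7)\le F(s-8)$, and Theorem~\ref{th:main} gives the upper bound.
\end{proof}

\begin{remark}\label{rem:shift}
For a pure state and a basis measurement, $\E_H\Delta\to1-\gamma\approx0.42$ as $d\to\infty$, where $\gamma$ is Euler's constant~\cite{JRW}. On the other hand, $G(t)^d\to0$ for each fixed $t>0$, by~\eqref{eq:Gbound}. As the deficits are uniformly integrable, the number $7$ in~\eqref{eq:main} cannot be replaced by any constant below $1-\gamma$.
\end{remark}

\section{Small deficits and designs}\label{app:fine}

\subsection{Haar-random unitaries (Proof of Theorem~\ref{th:fine})}

A global phase does not affect $U\rho U^\dag$, so we may draw $U$ from $SU(d)$. In the Hilbert--Schmidt metric, this group has Ricci curvature $d/2$~\cite{AGZ}. Let $\mathcal L$ be its Laplacian. The Bakry--\'Emery criterion has two standard consequences~\cite{BGL}. First, a $\Lambda$-Lipschitz function $\varphi$ satisfies
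\begin{align}\label{eq:herbst}
\PH\{\varphi\ge\E_H\varphi+t\}\le e^{-dt^2/(4\Lambda^2)}\qquad(t\ge0).
\end{align}
Second, the heat semigroup is hypercontractive: $\|e^{t\mathcal L}\varphi\|_{L^r}\le\|\varphi\|_{L^2}$ for $t\ge0$ and $r=1+e^{dt}$.

\begin{lemma}\label{lem:lip}
The function $U\mapsto\sqrt{\Delta(U\rho U^\dag)}$ is $\Lambda$-Lipschitz on $SU(d)$, with $\Lambda^2=\lambda_1(2+\ell)/2$.
\end{lemma}

\begin{proof}
Mixing $\rho$ with a small multiple of $u$ does not increase $\lambda_1$, so by continuity we may assume $\rho>0$. For real $t$,
\begin{align}\label{eq:scalar}
t^2\le(2+t_+)(t-1+e^{-t}).
\end{align}
For $t\le0$ this is $e^{-t}\ge1-t+t^2/2$. For $t\ge0$ the difference of the two sides is $t-2+(2+t)e^{-t}$, which vanishes at zero and has derivative $1-(1+t)e^{-t}\ge0$.

Let $\sigma=U\rho U^\dag$, $l_x=\log(p_x(\sigma)/q_x)$ and $L=\sum_xl_xP_x$. Then $l_x\le\ell$. The identity~\eqref{eq:kadison} holds for any real coefficients, so with~\eqref{eq:scalar} we get
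\[
\tr{L^2\sigma}\le\sum_xp_xl_x^2\le(2+\ell)\sum_x(p_xl_x-p_x+q_x)=(2+\ell)\Delta(\sigma).
\]
Along the curve $e^{-itA}U$, with $A$ Hermitian and traceless, the derivative of $\Delta$ at $t=0$ is $-i\tr{A[\sigma,L]}$. In an eigenbasis of $\sigma$, therefore,
\[
|\nabla\Delta|^2\le\sum_{j,k}(\lambda_j-\lambda_k)^2|L_{jk}|^2\le\lambda_1\sum_{j,k}(\lambda_j+\lambda_k)|L_{jk}|^2=2\lambda_1\tr{L^2\sigma}\le4\Lambda^2\Delta .
\]
Thus $\sqrt{\Delta+c}$ is $\Lambda$-Lipschitz for every $c>0$, and we let $c\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fine}]
The upper bound in~\eqref{eq:mean} follows from~\eqref{eq:Z} and Jensen's inequality. It implies $\E_H\sqrt\Delta\le\sqrt\chi$, so Lemma~\ref{lem:lip} and~\eqref{eq:herbst} give~\eqref{eq:fine}.

For the lower bound, let $\zeta_x=p_x(U\rho U^\dag)/q_x-1$. Then $\sum_xq_x\E\zeta_x^2=\chi$, and $\E\zeta_x^2\le1$ by~\eqref{eq:var}. For an orthonormal basis $\{A_j\}$ of the traceless Hermitian matrices and any state $\sigma$, one has $\sum_j[A_j,[A_j,\sigma]]=2d(\sigma-u)$. Hence $\mathcal L\zeta_x=-2d\,\zeta_x$. Hypercontractivity with $e^{dt}=2$ gives $\|\zeta_x\|_{L^3}\le4\|\zeta_x\|_{L^2}$, and so $\E|\zeta_x|^3\le64\,\E\zeta_x^2$.

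We now use the elementary inequality $(1+z)\log(1+z)-z\ge z^2/(2+\frac23|z|)$ for $z\ge-1$, followed by the Cauchy--Schwarz inequality. Omitting the outcomes with $\zeta_x\equiv0$,
\[
\E_H\Delta\ge\sum_xq_x\,\E\frac{\zeta_x^2}{2+\frac23|\zeta_x|}\ge\sum_xq_x\frac{(\E\zeta_x^2)^2}{2\,\E\zeta_x^2+\frac23\E|\zeta_x|^3}\ge\frac{\chi}{2+128/3}\ge\frac\chi{45}.\qedhere
\]
\end{proof}

\subsection{Approximate unitary designs (Proof of Theorem~\ref{th:design})}

\begin{proof}
We have $Z(\sigma)=\tr{J\sigma^{\otimes2}}$ with $J=\sum_xP_x\otimes P_x/q_x$. Since $P_x/q_x\le d\,\id$, it follows that $0\le J\le d\,\id$. The design property thus gives $\E_{\mathcal E}Z(U\rho U^\dag)\le1+\chi+2\varepsilon d^{-3}$. By~\eqref{eq:Z}, $Z-1$ is nonnegative, and it is at least $e^s-1$ when $\Delta\ge s$. Markov's inequality proves~\eqref{eq:design}.

For $d=2^n$ there is an exact unitary 2-design whose elements permute, up to phases, the vectors of a complete set of mutually unbiased bases~\cite{Kerdock}. Let $\rho$ project onto one of these vectors, and let $\povm P$ group the basis containing it into $2^k$ equal cells. For every $U$ in the design, the outcome distribution of $U\rho U^\dag$ is either uniform or a point mass. So $(\Delta,Z)$ equals either $(0,1)$ or $(s,e^s)$ with $s=k\log2$, and Markov's inequality is an equality.
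\end{proof}

\end{document}
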